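\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\runs}{\operatorname{runs}}

\title{The cost of leveraging partial stragglers:\\ messages, memory and chunk ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradient coding, a slow worker finishes only a prefix of its list of $\delta$ data chunks. A protocol of Ramamoorthy, Meng and Girimaji uses all of this partial work. It needs the server to broadcast the state of the cluster, and each worker holds up to $\delta$ gradients until the broadcast arrives. We ask what using all partial work must cost. One quantity governs both the upload needed without feedback and the memory needed with it. We determine this quantity, within a polylogarithmic factor, for every assignment and every chunk ordering: it is the largest number of Venn cells per set in a family of prefixes. The converse holds for nonlinear codes, while the matching codes use only additions and are found in polynomial time. No work-efficient design has bounded cost, and the optimum over such designs is $\Theta(\log\delta/\log\log\delta)$ vectors per worker. The cost is $\log_2(\delta+1)$, up to rounding, for long cyclic assignments, and exactly $(\delta+1)/2$ for graph-based assignments without four-cycles. For these two families we also treat the communication-efficient setting. On the cyclic assignment we match the accuracy of the known protocol, and nearly its upload, with exponentially less memory.
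\end{abstract}

\section{Introduction}
Every iteration of distributed gradient descent requires the sum $\nabla L=\sum_{i=1}^N g_i$ of $N$ vectors of length $d$. Here $g_i$ is the gradient of the loss on the $i$-th chunk of the dataset. The $g_i$ are computed by workers $W_1,\dots,W_m$, and their sum is needed at a parameter server (PS). Gradient coding (GC) \cite{tandon} places each chunk on several workers, so that the PS need not wait for the slowest ones. A slow worker usually finishes some of its chunks, and this paper is about the cost of using that work.

\noindent{\bf Background:} A \emph{schedule} gives each worker an ordered list of $\delta\ge2$ distinct chunks. Each chunk occurs in at most $\gamma$ lists. The \emph{prefix} $P_j(k)$ is the set of the first $k$ chunks of $W_j$. The \emph{state} $\psi\in\{0,\dots,\delta\}^m$ says that $W_j$ has processed $P_j(\psi_j)$, and $\Delta_i$ is the number of workers that have processed chunk $i$. We write $[n]=\{1,\dots,n\}$, $g_S=(g_i)_{i\in S}$ and $s(S)=\sum_{i\in S}g_i$. Logarithms written $\log$ are binary.

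In the protocol of Ramamoorthy, Meng and Girimaji \cite{rmg}, the PS ends the computation by broadcasting $\psi$. Each worker then chooses its coefficients and uploads $d/\ell$ symbols. Chunks with $\Delta_i\ge\ell$ cause no error. The same paper orders the chunks by decomposing the assignment into perfect matchings. This gives what we call a \emph{Latin} schedule: $N=m$, and each chunk occurs exactly once in each position. All Latin orderings of an assignment are optimal for their worst-case work metric $Q_{\max}$.

\noindent{\bf Related Work:} The tradeoff between replication and upload is known when the number of stragglers is bounded and their work is discarded \cite{tandon,yeabbe,jahani}. Those converses, and the recent one for approximate GC in \cite{munim}, count the surviving copies of a chunk. They apply equally with and without feedback.

Without feedback, partial work has been used by sending one vector per chunk \cite{amiri} or several coded vectors \cite{ozfatura,tauz}. The closest results that we know are due to Sarmasarkar, Lalitha and Karamchandani \cite[Thms.~3 and 6]{sarma}. For an assignment with one chunk per $\gamma$-set of workers, they recover the sum of all surviving chunks with $1+\delta(\gamma-1)/\gamma$ vectors per worker. They also show that one linear combination per worker can be insufficient on the cyclic assignment. We know of no earlier lower bound for this problem that grows with $\delta$.

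We borrow several ideas from other areas. A gradient code is a share conversion in the sense of \cite{cdi}. The value $(\delta+1)/2$ is familiar from Stinson's bound for secret sharing on graphs \cite{stinson}, and incidence structures without four-cycles give span program lower bounds in \cite{bgp}. Our general construction adapts the low-crossing spanning paths and the reweighting method of Chazelle and Welzl \cite{cw}. Our converse over all schedules uses conditionally independent copies \cite{zy} and the principal partition of a supermodular function \cite{fujishige}.

\noindent{\bf Motivation:} Suppose that $W_1$ has processed $\{1,2\}$ and $W_2$ has processed $\{2,3\}$. If both send their sums, the PS cannot remove the second copy of $g_2$. Feedback lets $W_2$ leave $g_2$ out, but only if $W_2$ has not yet merged it with $g_3$. Feedback therefore moves a cost from the upload to the memory of the worker. The protocol of \cite{rmg} keeps up to $\delta$ model-sized vectors per worker, where classical GC keeps one accumulator. Can a better code avoid this cost? If not, how does it depend on the assignment and the ordering?

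\noindent{\bf Main Contributions:} Let $c_1$ be the least number of length-$d$ vectors per worker from which the PS can always obtain the sum of all processed chunks, without feedback.
\begin{itemize}
\item For every schedule, $c_1$ equals a combinatorial density $\rho$ up to a polylogarithmic factor. No code, linear or not, beats plain partial sums by more than this factor (Theorem~\ref{thm:general}).
\item Every work-efficient schedule has $c_1=\Omega(\log\delta/\log\log\delta)$, and this is tight. The lower bound covers every output of the ordering algorithm of \cite{rmg} (Theorem~\ref{thm:universal}).
\item The cyclic schedule has $c_1\approx\log(\delta+1)$. Graph-based schedules have $c_1=(\delta+1)/2$, the largest possible value, for every ordering. For linear codes, a polylogarithmic versus polynomial gap persists for every fixed $\ell$ (Theorems~\ref{thm:cyclic} and~\ref{thm:graph}).
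\end{itemize}

\section{Gradient Coding without feedback}
\label{sec:general}
The schedule is known to everyone. At a deadline, or on a stop signal that carries no other information, each worker uploads its progress and one message. A \emph{code} specifies, for each prefix $P$, a message $X_P$ that is a function of $g_P$. Idle workers send nothing. Prefixes of different workers count as different even if they are equal as sets.

The gradients lie in $\F^d$, and we allow two settings. In the first, $\F$ is a finite field (fixed-point arithmetic), the encoders are arbitrary, and the code has \emph{cost} $c$ if each $X_P$ takes at most $|\F|^{cd}$ values. In the second, $\F=\mathbb{R}$ and the encoders are linear of rank at most $cd$.

Let $U_\ell(\psi)=\{i:\Delta_i\ge\ell\}$. A code is \emph{$\ell$-lossless} if, in every state $\psi$, the messages and the gradients outside $U_\ell(\psi)$ determine $s(U_\ell(\psi))$. This expresses the guarantee of \cite{rmg} that only chunks with $\Delta_i<\ell$ cause error. For $\ell=1$ the messages do not depend on the gradients outside $U_1(\psi)$, so they determine $s(U_1(\psi))$ by themselves. We then call the code \emph{lossless}.

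Let $c_\ell$ be the infimum of the cost of $\ell$-lossless codes, over both settings and all $d$. Our constructions work over $\mathbb{R}$ and over every finite field with at least $m$ elements, for suitably divisible $d$.

\begin{remark}[Memory]
\label{rem:memory}
Consider a protocol with this guarantee in which, as in \cite{rmg}, feedback arrives only after the computation ends and no gradient is recomputed. Let $X_P$ be what a worker has retained about its gradients at that moment. All later uploads are functions of $\psi$ and of these contents. The $X_P$ therefore form an $\ell$-lossless code, and some worker needs at least $c_\ell d$ symbols of memory.
\end{remark}

\begin{remark}[Exact GC is no easier]
\label{rem:exact}
Suppose that each chunk is first in some list, as in a Latin schedule. Then any code that yields $\nabla L$ whenever $U_1(\psi)=[N]$ is lossless. Indeed, given $\psi$ and $i\notin U_1(\psi)$, a worker whose list starts with $i$ is idle. The PS can simulate it with progress $1$ and $g_i=0$. Doing so for all such $i$ and decoding gives $s(U_1(\psi))$.
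\end{remark}

Let $\calG$ be a family of prefixes. Two chunks in their union belong to the same \emph{cell} if they lie in the same members of $\calG$. Let $a(\calG)$ be the number of cells. The \emph{density} of the schedule is
\[
\rho=\max_{\calG\ne\emptyset}\frac{a(\calG)}{|\calG|}\ \ge 1 .
\]

\begin{theorem}
\label{thm:general}
There is an absolute constant $K$ such that, for every schedule and every $\ell\le m$,
\[
\rho\le c_1\le K\rho\,\log^2\!\delta\,\log(\gamma\delta),
\qquad
c_\ell\le \frac{K\rho\,\log^3\!\delta\,\log(\gamma\delta)}{\ell}.
\]
The codes are found in polynomial time. For $\ell=1$ they use only additions, and a worker needs to store only its current message and the gradient that it is computing.
\end{theorem}

We first describe the code. Given a linear order of the chunks, a \emph{dyadic block} consists of the chunks in positions $x2^t+1,\dots,(x+1)2^t$, for integers $x,t\ge0$ with $(x+1)2^t\le N$. A worker sends the sum over each maximal dyadic block contained in its prefix. This is cheap when the prefix has few \emph{runs}, that is, maximal sets of consecutive chunks. We split the $d$ coordinates into $R$ equal slices and use a different order in each slice. Algorithm~\ref{alg:orders} chooses the orders so that every prefix has few runs on average. These orders serve only the encoding, and the schedule is unchanged.

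\begin{algorithm}[t]
\caption{Find-Encoding-Orders}
\label{alg:orders}
\begin{algorithmic}[1]
\REQUIRE A schedule.
\ENSURE Orders $\sigma_1,\dots,\sigma_R$ of the chunks, where $R=\lceil\delta\log(m\delta)\rceil$.
\STATE Add a dummy chunk $0$ that lies in no prefix. Set $w(P)=1$ for all $m\delta$ nonempty prefixes.
\FOR{$u=1,\dots,R$}
\STATE Let $D(x,y)$ be the total weight of the prefixes that contain exactly one of $x$ and $y$.
\STATE Find a minimum spanning tree of $\{0\}\cup[N]$ under $D$.
\STATE Let $\sigma_u$ be a depth-first preorder of the tree from $0$, with $0$ removed.
\STATE Multiply each $w(P)$ by $1+\runs_u(P)/\delta$, where $\runs_u(P)$ counts the runs of $P$ in $\sigma_u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:orders}}

\noindent{\bf Converse analysis:} Take the $g_i$ independent and uniform, and normalize entropy so that $H(g_i)=1$. In the real setting, let $H$ be the joint rank of a collection of linear maps, divided by $d$. Rank satisfies the Shannon inequalities, so each entropy argument below covers both settings.

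\begin{claim}
\label{cl:cells}
In a lossless code, $(X_P)_{P\in\calG}$ determines the sum over each cell of $\calG$. In particular, $X_P$ and $X_Q$ determine $s(P\cap Q)$.
\end{claim}
\begin{proof}
Take any subfamily of $\calG$. Keep the longest prefix of each worker in it, and let all other workers be idle. This is a state, so the sum over the union of the subfamily is determined. By inclusion--exclusion, the indicator of a cell is an integer combination of indicators of such unions.
\end{proof}

The cells are disjoint, so their sums have joint entropy $a(\calG)$. Hence $a(\calG)\le c|\calG|$, which proves $c_1\ge\rho$.

\noindent{\bf Achievability analysis:} A family of sets, called \emph{blocks}, is \emph{laminar} if any two of them are nested or disjoint. The dyadic blocks of an order are laminar.

\begin{claim}
\label{cl:blocks}
Fix a laminar family that contains all singletons. Let $X_P$ list the sums over the maximal blocks contained in $P$. This code is lossless, and $X_P$ can be updated by additions as $P$ grows. If $P$ is a union of $r$ blocks, then $X_P$ has at most $r$ entries. If $\psi$ is broadcast, one uploaded vector per worker suffices.
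\end{claim}
\begin{proof}
The inclusion-maximal blocks among those received partition $U_1(\psi)$, and the PS adds one copy of each. When a worker finishes a chunk, each new maximal block is a disjoint union of old maximal blocks and possibly that chunk. If $P$ is a union of $r$ blocks, every maximal block in $P$ contains one of them. Given $\psi$, each worker knows which of its blocks the PS would use (ties go to the smallest worker index) and uploads their total.
\end{proof}

\begin{claim}
\label{cl:tree}
Let $\kappa=1+8\rho\ln(2\delta)\ln(4\gamma\delta^2)$. If the weights at the start of round $u$ have total $W$, then $\sum_P w(P)\runs_u(P)\le\kappa W$.
\end{claim}
\begin{proof}
The closed tour that starts at $0$ and follows $\sigma_u$ has $D$-length $2\sum_Pw(P)\runs_u(P)$. By the triangle inequality, this is at most twice the weight of the tree. It remains to bound that weight by $\kappa W$.

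For $r>0$, join all pairs at distance at most $r$. Choose one representative from each component that does not contain $0$, and let $n(r)$ be their number. By Kruskal's algorithm, the tree has weight $\int_0^\infty n(r)\,dr$. Call a representative $x$ \emph{heavy} if $D(x,0)>\delta r$, and \emph{light} otherwise. Heavy representatives contribute at most
\[
\sum_x D(x,0)/\delta=\sum_Pw(P)|P|/\delta\le W
\]
to the integral.

Call a prefix \emph{medium} if $r/(4\gamma\delta)\le w(P)\le\delta r$, and let $W_r$ be the total weight of the medium prefixes. Let $x$ be light, and let $y$ be another light representative or $0$. The prefixes that separate $x$ from $y$ have total weight above $r$. There are at most $2\gamma\delta$ of them, and each has weight at most $\delta r$. So the medium ones among them have total weight at least $r/2$.

Put $\alpha=2\ln(2\delta)$. Sample each medium prefix independently with probability $\min\{1,\alpha w(P)/r\}$. The sample fails to separate a given pair $x,y$ with probability at most $e^{-\alpha/2}=1/(2\delta)$.

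Let $\calG$ be the union of two independent samples. With probability at least $1/2$, the first sample contains a prefix $P\ni x$ and, fixing one such $P$, the second separates $x$ from the at most $\delta-1$ other light representatives in $P$. Then $x$ is the only light representative in its cell. The number of light representatives is therefore at most
\[
2\,\mathbb{E}\,a(\calG)\le2\rho\,\mathbb{E}|\calG|\le4\alpha\rho W_r/r .
\]
A prefix $P$ is medium exactly when $w(P)/\delta\le r\le4\gamma\delta w(P)$. Thus $\int_0^\infty (W_r/r)\,dr=W\ln(4\gamma\delta^2)$, and the claim follows.
\end{proof}

By Claim~\ref{cl:tree}, each round multiplies the total weight by at most $1+\kappa/\delta$. Since $\runs_u(P)\le\delta$ and $2^x\le1+x$ on $[0,1]$, every prefix satisfies
\[
2^{\sum_u\runs_u(P)/\delta}\le m\delta(1+\kappa/\delta)^R,
\qquad\text{so that}\qquad
\frac1R\sum_u\runs_u(P)\le2\kappa+1 .
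\]
Let $h=1+\lfloor\log\delta\rfloor$. A run of length at most $\delta$ is a union of at most $2h$ dyadic blocks. Claim~\ref{cl:blocks}, applied in each slice, gives a lossless code of cost at most $2h(2\kappa+1)$.

\noindent{\bf Communication-efficient analysis:} For general $\ell$, put $r=\lceil\ell/h\rceil$. Worker $W_j$ splits each block sum into $r$ parts, applies an $[m,r]$ Reed--Solomon code, and sends only the $j$-th coded part. The PS recovers every block reported by at least $r$ workers.

In each slice, a chunk lies in at most $h$ blocks of size at most $\delta$. So every chunk of $U_\ell(\psi)$ lies in a recovered block. The maximal recovered blocks partition a superset of $U_\ell(\psi)$, and hence the code is $\ell$-lossless. Its cost has been multiplied by $1/r\le h/\ell$.

\noindent{\bf Complexity analysis:} Algorithm~\ref{alg:orders} computes $R$ spanning trees with rational weights of polynomial length. It does not need to know $\rho$. This completes the proof of Theorem~\ref{thm:general}. \hfill$\square$

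\subsection{Illustrative Example}
Let $N=m=\delta=2^n$. Number the chunks and workers from $0$, and give every worker all the chunks. This is one group of the fractional repetition assignment of \cite{tandon}. We compare two Latin orderings, which have the same $Q_{\max}$.

In the first, $W_j$ processes $j\oplus0,j\oplus1,\dots$, where $\oplus$ is bitwise exclusive or. The prefix $P_j(k)$ consists of one dyadic block for each nonzero binary digit of $k$, with the larger blocks processed first. So $c_1\le\log\delta$.

For the second, take a binary de Bruijn cycle of length $\delta$. Let $\pi(1),\dots,\pi(\delta)$ list its positions, starting with the $\delta/2$ positions that hold a one. Let $W_j$ process $j+\pi(1),j+\pi(2),\dots$ modulo $\delta$. Every binary word of length $n$ occurs in the cycle, so the $n$ prefixes $P_0(\delta/2),\dots,P_{n-1}(\delta/2)$ have $\delta-1$ cells. So $c_1\ge(\delta-1)/\log\delta$.

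Both orderings are possible outputs of the ordering algorithm of \cite{rmg}, yet their costs are exponentially far apart.

\section{Limits of Chunk Ordering}
\label{sec:ordering}
We now optimize over the schedule. Cost $1$ is possible if all workers that share a chunk have identical lists, but then workers of equal speed only duplicate each other. A schedule meant for partial stragglers should avoid this.

For positive integers $\lambda,L$ with $\lambda L\le\delta$, call a schedule \emph{$(\lambda,L)$-efficient} if, for every $k\le L$, each chunk lies in at least $k$ of the prefixes $P_1(\lambda k),\dots,P_m(\lambda k)$. Workers of equal speed then process every chunk $k$ times using at most $C=\lambda m/N$ times the minimum possible work. We call $C\ge1$ the \emph{overhead}. Latin schedules are $(1,\delta)$-efficient with $C=1$.

We also let the code ignore a small part of the work. For $0\le\varepsilon<1$, the \emph{tail} of a prefix of length $k$ consists of its last $\lfloor\varepsilon k\rfloor$ chunks. Let $U^-(\psi)$ be the union of the processed prefixes, each with its tail removed. A code has \emph{slack} $\varepsilon$ if, in every state, the messages and the gradients outside $U^-(\psi)$ determine $s(U^-(\psi))$. Slack $0$ means lossless. For Latin schedules, the simulation in Remark~\ref{rem:exact}, run with the given gradients, shows that it is enough to recover $\nabla L$ whenever $U^-(\psi)=[N]$.

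\begin{theorem}
\label{thm:universal}
\begin{enumerate}
\item[(a)] Suppose that a $(\lambda,L)$-efficient schedule with overhead $C$ has a code of slack $\varepsilon$ and cost $c$. Then $B=\lceil100C(c+1)\rceil$ satisfies
\[
B^{4B}\ge\tfrac12\min\{L,1/\varepsilon\}.
\]
In particular, $c_1=\Omega(\log\delta/\log\log\delta)$ whenever $C=O(1)$ and $L=\delta^{\Omega(1)}$. This includes every Latin schedule.
\item[(b)] For all large $\delta$ there is a $(2,\lfloor\delta/2\rfloor)$-efficient schedule with $N=m$ and $c_1=O(\log\delta/\log\log\delta)$.
\item[(c)] If $\delta$ is a power of two and $\varepsilon>0$, some Latin schedule has a code of slack $\varepsilon$ and cost $\lceil\log(1/\varepsilon)\rceil+1$.
\end{enumerate}
\end{theorem}

Density cannot prove part (a), since a Latin schedule can have $\rho\le2$ (Section~\ref{sec:compare}). We instead track where the information in a message is located. For $S\subseteq[N]$, let
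\[
\varphi_P(S)=I(X_P;g_S)=|S|-H(g_S\mid X_P).
\]
This function is nondecreasing and supermodular. It vanishes at $\emptyset$, is at most $H(X_P)$, and depends only on $S\cap P$.

\begin{claim}
\label{cl:info}
Every lossless code has the following properties.
\begin{enumerate}
\item[(i)] If $P,Q$ are prefixes, $M=P\cap Q$ and $e\in M$, then
\[
[\varphi_P(M)-\varphi_P(M\setminus e)]+[\varphi_Q(M)-\varphi_Q(M\setminus e)]\ge1 .
\]
\item[(ii)] Let $P'\subset P$ and $Q$ be prefixes. Suppose that $e\in(P\setminus P')\cap Q\subseteq T\subseteq Q$, and put $T_0=T\setminus e$. Then
\begin{equation}
[\varphi_Q(T)-\varphi_Q(T_0)]+[\varphi_P(Q)-\varphi_P(T_0)]+[\varphi_{P'}(Q)-\varphi_{P'}(T_0)]\ge1 .
\label{eq:triple}
\end{equation}
\end{enumerate}
\end{claim}
\begin{proof}
If $Y,Y'$ are independent given $(A,Z)$, then
\begin{equation}
I(A;Y,Y'\mid Z)\le I(A;Y\mid Z)+I(A;Y'\mid Z).
\label{eq:ci}
\end{equation}
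For (i), Claim~\ref{cl:cells} gives $I(g_e;X_P,X_Q\mid g_{M\setminus e})=1$. The two messages are independent given $g_M$, so \eqref{eq:ci} applies.

For (ii), let $g'$ and $g''$ agree with $g$ on $Q$ and consist of fresh independent copies elsewhere. Put $Y=X_P(g')$ and $Y'=X_{P'}(g'')$. By Claim~\ref{cl:cells}, $(X_Q,Y,Y')$ determines $s(P\cap Q)-s(P'\cap Q)$. Together with $g_{T_0}$, this determines $g_e$. Since $g_e$ and $X_Q$ are functions of $g_Q$,
\begin{align*}
1&=I(g_e;X_Q\mid g_{T_0})+I(g_e;Y,Y'\mid X_Q,g_{T_0})\\
&\le I(g_e;X_Q\mid g_{T_0})+I(g_Q;Y,Y'\mid g_{T_0}).
\end{align*}
Now $Y$ and $Y'$ are independent given $g_Q$. Applying \eqref{eq:ci} to the last term gives \eqref{eq:triple}.
\end{proof}

The idea for (a) is that a short message cannot hold new information about sets of every size. We find a range of sizes in which most messages hold almost none. A prefix $Q$ whose length is in this range then violates \eqref{eq:triple}.

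\begin{proof}[Proof of Theorem~\ref{thm:universal}(a)]
Put $n=\lambda L$ and $t_0=\lambda\max\{1,\lceil\varepsilon L\rceil\}$. Since $n/t_0\ge\frac12\min\{L,1/\varepsilon\}$, it suffices to derive a contradiction from $t_0B^{4B}\le n$. We use only prefixes of length at most $n$. Their tails have at most $t_0$ chunks.

Append to each message the gradients in its tail. The new code is lossless: the gradients in $U_1(\psi)\setminus U^-(\psi)$ are now sent, and those outside $U_1(\psi)$ can be taken to be zero. Let $\varphi_P$ refer to the new code. For $t>0$ define
\[
F_P(t)=\max_S\{\varphi_P(S)-|S|/t\},
\]
and fix a maximizer $S_P(t)\subseteq P$. The function $F_P$ is nondecreasing. If the tail of $P$ has $\tau$ chunks, then $F_P\le c+\tau$, and choosing $S$ to be the tail gives $F_P(t_0)\ge\tau-1$. So $F_P$ increases by at most $c+1$ on $[t_0,\infty)$.

Testing the sets $S_P(t)$ and $S_P(t)\cup T$ in the definition of $F_P(t')$ gives, for any $T$,
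\begin{align}
|S_P(t)|&\le2t\,[F_P(t')-F_P(t)] &&(t'\ge2t),\label{eq:size}\\
\varphi_P(S_P(t)\cup T)-\varphi_P(S_P(t))&\le F_P(t')-F_P(t)+|T|/t' &&(t'\ge t).\label{eq:gain}
\end{align}

\emph{Step 1: choosing a scale.} Call $P$ \emph{flat at $t$} if $F_P(B^4t)-F_P(t)\le1/8$. Consider the $B$ values $t=t_0B^{4i}$ with $0\le i<B$. Each prefix fails to be flat at no more than $8(c+1)$ of them. Fix one such $t$ at which at most a fraction $8(c+1)/B$ of the $mn$ nonempty prefixes are not flat. The empty prefix is flat. By \eqref{eq:size}, a flat prefix has $|S_P(t)|\le t/4$.

\emph{Step 2: choosing $P$ and $P'$.} Draw $j\in[m]$, $k\in[n]$ and $r\in\{0,\dots,Bt-1\}$ uniformly and independently. Let $e$ be the $k$-th chunk of $W_j$. Call the draw \emph{good} if $k+r\le n$, the prefixes $P=P_j(k+r)$ and $P'=P_j(k-1)$ are both flat, and $e\notin S_P(t)$.

The first condition fails with probability at most $Bt/n\le B^{-3}$. Any given nonempty prefix occurs as $P$ with probability at most $1/(mn)$, and likewise as $P'$. For each flat $P$, at most $t/4$ draws produce this $P$ with $e\in S_P(t)$. So a draw fails to be good with probability at most
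\[
\frac1{B^3}+\frac{16(c+1)}B+\frac1{4B}\le\frac{0.17}C .
\]
By efficiency, each chunk occurs as $e$ with probability at least $L/(mn)=1/(CN)$. Hence all but $0.17N$ chunks occur in a good draw.

\emph{Step 3: choosing $Q$.} Consider the $m$ prefixes $Q$ of length $B^3t$, and put $S_Q^*=S_Q(B^2t)$. By \eqref{eq:size}, $|S_Q^*|\le2(c+1)B^2t$. Each chunk lies in at least $B^3t/\lambda$ of these prefixes. So the number of chunks that lie in $S_Q^*$ for every such $Q$ containing them is at most
\[
\frac{2m(c+1)B^2t}{B^3t/\lambda}=\frac{2C(c+1)N}{B}\le0.02N .
\]
We can therefore fix a good draw $(e,P,P')$ and a prefix $Q$ of length $B^3t$ with $e\in Q\setminus S_Q^*$.

\emph{Step 4: the contradiction.} Apply \eqref{eq:triple} with
\[
T=Q\cap\bigl(S_P(t)\cup S_{P'}(t)\cup(P\setminus P')\bigr),\qquad |T|\le2Bt .
\]
As $e\notin S_Q^*$, supermodularity, monotonicity and \eqref{eq:gain} bound the first bracket:
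\[
\varphi_Q(T)-\varphi_Q(T_0)\le\varphi_Q(S_Q^*\cup T)-\varphi_Q(S_Q^*)\le\frac{|T|}{B^2t}\le\frac2B .
\]
As $e\notin S_P(t)$, we have $Q\cap S_P(t)\subseteq T_0$. The same three facts bound the second bracket:
\begin{align*}
\varphi_P(Q)-\varphi_P(T_0)&\le\varphi_P(Q)-\varphi_P(Q\cap S_P(t))\\
&\le\varphi_P(Q\cup S_P(t))-\varphi_P(S_P(t))\le\frac18+\frac{B^3t}{B^4t}.
\end{align*}
The third bracket has the same bound, because $e\notin P'\supseteq S_{P'}(t)$. The total is at most $1/4+4/B<1$, which contradicts \eqref{eq:triple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(b)]
Put $b=\lfloor(\log\delta)^{1/4}\rfloor\ge2$ and $r=\lceil\log_b\delta\rceil$. Let $N=m\ge2\delta$ be a multiple of $b^r$, and index chunks and workers modulo $m$. A \emph{level-$t$ interval} is a set $[xb^t,(x+1)b^t)$, where $0\le t\le r$. As blocks we take all these intervals and, for each interval of level $t\ge1$ and each $y\le b$, the union of its first $y$ subintervals of level $t-1$. This family is laminar. By base-$b$ expansion, any initial segment of one of the intervals is a union of at most $r$ blocks.

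Let $j_t=b^t\lfloor j/b^t\rfloor$. Worker $W_j$ moves forward through $j,j+1,\dots$. For each $t\ge1$, it pauses after $b^{t+1}$ forward steps and processes $[j_t,j_{t-1})$ in increasing order. The list is cut off after $\delta$ chunks. Before the $f$-th forward step, fewer than $f/b$ chunks have been processed in pauses. So $P_j(2k)\supseteq[j,j+k)$, and the schedule is $(2,\lfloor\delta/2\rfloor)$-efficient.

Before the first pause, a prefix has at most $b^2$ chunks. Later, if pause $t$ is the last one begun, the prefix has the form
\[
[j_t,y)\cup[j_{t-1},j+f),\qquad y\le j_{t-1},\quad f\le b^{t+2}.
\]
This consists of at most $b^3$ intervals of level $t-1$ and two initial segments. Claim~\ref{cl:blocks} gives $c_1\le b^3+2r=O(\log\delta/\log\log\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(c)]
Use the first ordering of the example in Section~\ref{sec:general}. With progress $k$, send only the blocks that correspond to the leading $\lceil\log(1/\varepsilon)\rceil+1$ binary digits of $k$. The omitted chunks are the last ones processed and number fewer than $\varepsilon k$. So the maximal received blocks partition a superset of $U^-(\psi)$.
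\end{proof}

\section{Comparison of Cyclic and Graph-based Assignments}
\label{sec:compare}
The experiments in \cite{rmg} use the cyclic assignment \cite{tandon} and adjacency matrices of regular graphs \cite{raviv}. For these families we obtain sharp constants.

\noindent{\bf Cyclic assignment:} Here $N=m$, and $W_j$ processes $j,j+1,\dots,j+\delta-1$ modulo $m$. A family of $k$ arcs has at most $2k$ cells, so $\rho\le2$. The next theorem thus also shows that one logarithmic factor in Theorem~\ref{thm:general} is necessary.

\begin{theorem}
\label{thm:cyclic}
Consider the cyclic schedule with $m\ge2\delta$, and let $\eta=\lfloor\log(\delta+1)\rfloor$.
\begin{enumerate}
\item[(a)] We have $\eta\le c_1\le(1+\delta/m)\log(\delta+1)$. If $2^\eta$ divides $m$, then $c_1\le\log(\delta+1)$.
\item[(b)] If $\ell\le\delta$ divides $m$, then $\lfloor\log(1+\delta/\ell)\rfloor\le\ell c_\ell\le O(\log^2\delta)$.
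\item[(c)] For every $\ell$ there is a protocol with one broadcast of $\psi$ that uses only additions. Each worker stores at most $(1+\delta/m)\log(\delta+1)\,d$ symbols besides the gradient it is computing, and uploads at most $(1+\delta/m)d/\ell$ symbols. The output counts $g_i$ once on a fraction $\min\{1,\Delta_i/\ell\}$ of the coordinates and omits it on the rest.
\end{enumerate}
\end{theorem}

In the normalization of \cite{rmg}, the error in (c) is $\sum_i\max\{0,\ell-\Delta_i\}$, the same as for their protocol.

\begin{proof}
(a) Write $\varphi_j$ for $\varphi_{P_j(\delta)}$. For $0\le t<\eta$, let $A_j^t$ and $Z_j^t$ consist of the first and the last $2^t-1$ chunks of $W_j$. Let $t\ge1$ and $j'=j+\delta-2^t+1$. The lists of $W_j$ and $W_{j'}$ intersect in $Z_j^t=A_{j'}^t$. The middle chunk of this set lies in neither $Z_j^{t-1}$ nor $A_{j'}^{t-1}$. Claim~\ref{cl:info}(i) and monotonicity give
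\[
[\varphi_j(Z_j^t)-\varphi_j(Z_j^{t-1})]+[\varphi_{j'}(A_{j'}^t)-\varphi_{j'}(A_{j'}^{t-1})]\ge1 .
\]
Sum over all $j$ and $1\le t<\eta$. The sums telescope, so some $j$ has $\varphi_j(A_j^{\eta-1})+\varphi_j(Z_j^{\eta-1})\ge\eta-1$.

Since $X_P$ determines $s(P)$, every prefix $P$ and every $e\in P$ satisfy
\begin{equation}
\varphi_P(P\setminus e)=\varphi_P(P)-1\le c-1 .
\label{eq:plusone}
\end{equation}
The sets $A_j^{\eta-1}$ and $Z_j^{\eta-1}$ are disjoint and miss a chunk of $W_j$, because $2^\eta-2<\delta$. Supermodularity and \eqref{eq:plusone} now give $c\ge\eta$.

For the upper bound, use $m$ slices. In slice $u$, apply Claim~\ref{cl:blocks} to the dyadic blocks of the order $u,u+1,\dots,u+m-1$. The number of maximal blocks in a prefix of length $k$ is $k$ minus the number of non-singleton blocks that it contains. Let $r=\lfloor\log(k+1)\rfloor$. For $t\le r$, each of the $\lfloor m/2^t\rfloor$ block positions of size $2^t$ falls inside the prefix in $k+1-2^t$ slices. The average number of maximal blocks is therefore
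\[
k-\sum_{t=1}^{r}\frac{\lfloor m/2^t\rfloor}{m}\,(k+1-2^t).
\]
If $2^r$ divides $m$, this equals $r-1+(k+1)/2^r$. That is at most $\log(k+1)$, since $x-1\le\log x$ on $[1,2]$. Otherwise the floors add at most $rk/m$.

(b) For the upper bound, apply the Reed--Solomon step of Section~\ref{sec:general} to the code in (a). For the lower bound, split the chunks into groups of $\ell$ consecutive ones. Call the last chunk of each group \emph{live}, and set all other gradients to zero. Merge the $\ell$ workers that start in a group. The merged worker has progress $k\le\lfloor\delta/\ell\rfloor$ when each member stops just after its $k$-th live chunk.

Every live chunk is then processed by no worker or by at least $\ell$ workers. An $\ell$-lossless code of cost $c$ thus gives a lossless code of cost $\ell c$ for the cyclic schedule with $m/\ell$ workers and load $\lfloor\delta/\ell\rfloor$. Apply the lower bound in (a), which is trivial for load $1$.

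(c) Workers store the block sums from (a). In each slice, cut the circle where the order starts. No block crosses the cut, and each nonempty prefix becomes one or two intervals. After the broadcast, every worker colors these intervals with $\ell$ colors by the following standard sweep. At chunk $i$, each color that does not yet cover $i$ receives an uncolored interval containing $i$, as long as one remains.

A color receives a new interval only after its earlier ones have ended. So when the sweep reaches $i$, each color has at most one interval containing $i$. Hence exactly $\min\{\ell,\Delta_i\}$ colors cover $i$.

Split the slice into $\ell$ parts, one per color, and apply the last statement of Claim~\ref{cl:blocks} to the intervals of each color. Each interval causes an upload of at most $d/(m\ell)$ symbols. A prefix is cut in fewer than $\delta$ of the $m$ slices, which gives the stated total.
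\end{proof}

\noindent{\bf Graph-based assignments:} The \emph{holders} of a chunk are the workers whose lists contain it. Call a chunk \emph{clean} if it has at least two holders and no two of them share another chunk. In the adjacency assignment of a regular graph without four-cycles, every chunk is clean. For a random regular graph of fixed degree, the fraction of clean chunks tends to $1$ in probability as $m\to\infty$.

\begin{theorem}
\label{thm:graph}
The following hold for every ordering.
\begin{enumerate}
\item[(a)] If a fraction $\theta$ of the $m\delta$ list entries are clean chunks, then
\[
1+\theta\,\frac{\delta-1}2\le c_1\le\frac{\delta+1}2 .
\]
In particular, $c_1=(\delta+1)/2$ if all chunks are clean.
\item[(b)] If every chunk is clean and has exactly $\gamma>\ell$ holders, then every linear $\ell$-lossless code has cost at least $\delta^{1/\ell}/(8(\ell+1)^3)$.
\end{enumerate}
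\end{theorem}

\begin{proof}
(a) Split each $g_i$ into halves $g_i[0]$ and $g_i[1]$, and choose distinct $\alpha_1,\dots,\alpha_m\in\F$. Worker $W_j$ sends $g_i[0]+\alpha_jg_i[1]$ for each $i$ in its prefix $P$, and also $\sum_{i\in P}g_i[1]$. The cost is at most $(\delta+1)/2$, and the message determines $s(P)$. The PS adds these sums. It also recovers every $g_i$ with $\Delta_i\ge2$, and subtracts the extra copies.

For the converse, again write $\varphi_j=\varphi_{P_j(\delta)}$. By Claim~\ref{cl:info}(i), any two holders $j,j'$ of a clean chunk $e$ satisfy $\varphi_j(\{e\})+\varphi_{j'}(\{e\})\ge1$. So $\varphi_j(\{e\})$ averages at least $1/2$ over the holders of $e$. Some worker therefore has $\sum_{e\in P_j(\delta)}\varphi_j(\{e\})\ge\theta\delta/2$. Drop the smallest term of this sum. Supermodularity and \eqref{eq:plusone} give $c-1\ge\theta(\delta-1)/2$.

(b) We use states in which a set $A$ of workers has finished and the rest are idle. Let $V(A)$ be the space of inputs supported on $U_\ell(A)$ on which all messages from $A$ vanish. Every such input has sum zero. For $e\in U_\ell(A)$, let $V(A)_e\subseteq\F^d$ be the projection of $V(A)$ on chunk $e$, and put $f(A,e)=1-\dim V(A)_e/d$. Counting dimensions gives
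\begin{equation}
\sum_{e\in U_\ell(A)}f(A,e)\le c|A| .
\label{eq:budget}
\end{equation}

Call $e$ \emph{critical} in $A$ if its holders in $A$ form a set $J$ of size $\ell+1$, and every other chunk held by a member of $J$ has at most $\ell$ holders in $A$. We claim that a critical chunk satisfies
\begin{equation}
\sum_{v\in J}f(A\setminus v,e)\ge1 .
\label{eq:critical}
\end{equation}
Otherwise the spaces $V(A\setminus v)_e$, $v\in J$, share a vector $z\ne0$. Choose $x^v\in V(A\setminus v)$ with $x^v_e=z$. Let $\hat z$ be the input that equals $z$ at $e$ and zero elsewhere. By criticality, $x^v$ agrees with $\hat z$ on the list of $W_v$. So all messages from $A$ vanish on $\sum_{v\in J}x^v-\hat z$. This input is supported on $U_\ell(A)$ and has sum $-z$, a contradiction.

Now put each worker in $A$ independently with probability $p$, where $\binom\gamma\ell p^\ell=\mu:=1/(2(\ell+1)\delta)$. Let $\beta_k=\Pr[\Delta_e=k]$. Condition on the holders of $e$ in $A$ being a given set $J$ of size $\ell+1$. If $e'\ne e$ is held by a member of $J$, its other holders do not hold $e$. At least $\ell$ of them are in $A$ with probability at most $\mu$. By a union bound, $e$ is critical with probability at least $\beta_{\ell+1}/2$.

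Take expectations in \eqref{eq:critical} and substitute $A$ for $A\setminus v$. This gives
\[
\frac{\beta_{\ell+1}}2\le\frac{(\gamma-\ell)p}{1-p}\;\mathbb{E}\bigl[\mathbf 1_{\{\Delta_e=\ell\}}f(A,e)\bigr].
\]
Since $\beta_{\ell+1}/\beta_\ell=(\gamma-\ell)p/((\ell+1)(1-p))$, the expectation is at least $\beta_\ell/(2(\ell+1))$. Summing over the $N=m\delta/\gamma$ chunks and using \eqref{eq:budget}, we obtain
\[
c\ge\frac{\delta\beta_\ell}{2(\ell+1)\gamma p}.
\]
From $\binom\gamma\ell\ge(\gamma/\ell)^\ell$ we have $\gamma p\le\ell\delta^{-1/\ell}$. If $\gamma p\le1/2$, then $\beta_\ell\ge\mu/2$ and the stated bound follows. Otherwise $\delta^{1/\ell}<2\ell$, and the stated bound is below $1/\ell$. Finally $c\ge1/\ell$, because the messages of $\ell$ holders of $e$ determine $g_e$ once all other gradients are given.
\end{proof}

\section{Limitations of this work}
Our bounds are worst-case over states, and the hard states have many idle workers. A code that need only succeed under a known speed distribution can be cheaper. The memory bounds do not cover protocols with feedback during the computation.

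Theorem~\ref{thm:general} leaves a polylogarithmic gap, and the constants in Theorem~\ref{thm:universal}(a) are not meaningful at small loads. For exactly Latin schedules, the optimum lies between $\Omega(\log\delta/\log\log\delta)$ and $\log(\delta+1)$, and we have not closed this gap. For $\ell\ge2$ we have converses only for the two families of Section~\ref{sec:compare}. We do not know whether the exponent $1/\ell$ in Theorem~\ref{thm:graph}(b) is sharp.

\section{Conclusions}
On every work-efficient schedule, using all the work of partial stragglers has a cost that grows with the load. It is paid in upload without feedback, and in worker memory with a final broadcast. The density of the schedule determines this cost up to logarithmic factors, and plain partial sums nearly attain it. Schedules with the same worst-case work can differ exponentially in this cost, so density is a second criterion for choosing the assignment and the ordering.

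\end{document}
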